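# Distribution-Free Conditional Monte Carlo for Sums and Other Symmetric Monotone Risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $z=\mathrm e^{-L}$ be a tail probability of a symmetric nondecreasing function of $n$ i.i.d. variables, for example their sum. We construct a conditioning that leaves at most one real variable to be integrated out and does not depend on the distribution, the function or the threshold. Its relative second moment is at most $\exp\{CL^{2/3}\log^{1/3}(n+1)\}$. It is therefore logarithmically efficient, uniformly over all distributions, whenever $\log n=\mathrm o(L)$. An explicit change of measure, depending only on $n$ and the level $z$, lowers the exponent to order $\min\{L,\ L^{1/2}+L^{1/3}\log^{2/3}(n+1)\}$. For $L$ large and at most $n^2$, this order is optimal in the worst case over events of probability at least $z$. For sums, optimality holds among distribution-free rules that sample a point or a monotone curve in the quantile scale. For general symmetric monotone events, it holds among all adaptive algorithms based on membership tests. The construction uses the convex minorant of the uniform order statistics.

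*Keywords:* Convex minorant; Importance sampling; Logarithmic efficiency; Query complexity; Rare event simulation; Value-at-Risk

## 1 Introduction

Consider a small probability $z=\mathbb P(S_n>x)$, where $S_n=X_1+\cdots+X_n$ and the $X_i$ are i.i.d. with distribution $F$. The number of replications needed by an unbiased estimator $Z$ is governed by its relative second moment $\mathbb EZ^2/z^2$. For crude Monte Carlo (CrMC) this is $1/z$. The estimator is called logarithmically efficient if it is $z^{-\mathrm o(1)}$ as $z\to0$.

Conditional Monte Carlo (CdMC) uses $Z=\mathbb P(S_n>x\mid\mathcal G)$ for some σ-field $\mathcal G$. Asmussen (2017) examines two choices.

- The first gives $\overline F(x-S_{n-1})$. Its gain depends strongly on the tail of $F$ and fades as $n$ grows.
- The second is the estimator of Asmussen & Kroese (2006). It is excellent for regularly varying, lognormal and sufficiently heavy Weibull tails.

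Neither is efficient for two normal summands, where the second moments are roughly $z^{4/3}$ and $z^{3/2}$. This raises the question of whether the weakness lies in conditioning itself or only in these σ-fields. Is there a single conditioning that is efficient for every $F$, in either tail, and with many summands?

We show that there is. Write $L=\log(1/z)$ and $J=\log(n+1)$. Section 2 shows that integrating out a fixed fraction of the summands is never efficient. Sections 3–4 instead integrate out one variable that moves all the order statistics together. For every $F$, $n$ and $x$, this gives
$$\mathbb EZ^2\le z^2\exp\{CL^{2/3}J^{1/3}\}.$$
In Section 5, a change of measure replaces the exponent by a multiple of
$$\rho(n,z)=\min\bigl\{L,\ L^{1/2}+L^{1/3}J^{2/3}\bigr\}.\tag{1.1}$$
Section 6 gives matching lower bounds for large $L\le n^2$. In particular, within the class of distribution-free rules defined there, uniform logarithmic efficiency is possible if and only if $\log n=\mathrm o(L)$. Section 7 treats Value-at-Risk and some copula models.

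The upper bounds use only that the sum is symmetric and nondecreasing. They thus also cover largest-claims reinsurance and any combination of common per-claim and aggregate limits. One set of weighted scenarios can be reused when the claim distribution or the contract changes.

The closest earlier method is hazard rate twisting (Juneja & Shahabuddin, 2002). Ben Rached *et al.* (2018) show that a version of it is logarithmically efficient for general sums with $n$ fixed. It can fail once $n$ is of order $L$ (Remark 2.2), whereas here $n$ may be as large as $z^{-\mathrm o(1)}$. Kroese & Rubinstein (2004) also sample in the quantile scale. Bucklew *et al.* (2004) construct sampling laws that are universal over sets in a finite-dimensional light-tailed setting. Bousquet (2012) exploits monotonicity without symmetry.

Algorithms that use the particular $F$ and the additive structure can be much faster than ours. For example, Li & Shi (2014) give a polynomial-time approximation scheme for integer-valued sums. Such convolution methods do not apply to general symmetric functions. To our knowledge, neither the bounds uniform in $n$ nor the rate (1.1) have appeared before.

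### Conventions

Throughout, $N=n+1$, and $c,C$ are positive absolute constants that may change from line to line. Let
$$\Delta=\{u:0<u_1<\cdots<u_n<1\},$$
ordered coordinatewise. Let $U$ be the vector of order statistics of $n$ independent uniforms, and let $\mathbb P$ also denote its law. A Borel set $A\subseteq\Delta$ is a *lower set* if $u\in A$, $v\in\Delta$ and $v\le u$ imply $v\in A$.

Put $Q(u)=F^{-1}(1-u)$. Then $\mathbb P(S_n>x)=\mathbb P(A)$ for the lower set
$$A=\{u:Q(u_1)+\cdots+Q(u_n)>x\}.$$
A set of this form, with $Q$ nonincreasing, is called a *sum event*. The right tail of any symmetric nondecreasing Borel function of $X_1,\dots,X_n$ is a lower set in the same way. So is its left tail, on using $F^{-1}(u)$ in place of $Q(u)$. No moment or continuity assumptions are made on $F$. The events to be estimated have positive probability.

## 2 Integrating Out Summands

The natural way to improve $\overline F(x-S_{n-1})$ is to integrate out $k$ summands, giving $Z_k=\mathbb P(S_n>x\mid X_1,\dots,X_{n-k})$. Whatever $F$ is, this cannot be logarithmically efficient unless $k/n\to1$.

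**Proposition 2.1.** *For all $F$, $x$ and $1\le k\le n$, we have $\mathbb EZ_k^2\ge(2/\mathrm e)\,z^{1+k/n}$.*

*Proof.* Write the sum of the last $k$ terms as $G(V)$, with $G$ nonincreasing and $V$ uniform, using independent randomization at atoms. Let $V'$ be an independent copy of $V$, and let $E=\{S_n>x\}$. Then
$$\mathbb EZ_k^2=\mathbb P\bigl(S_{n-k}+G(V\vee V')>x\bigr)=2\,\mathbb P(E,\,V'<V)=2z\,\mathbb E[V\mid E].$$

Let $D_j$ be the relative entropy of the law of $j$ summands given $E$ with respect to their unconditional law. By the chain rule, exchangeability and convexity of relative entropy, $D_{j+1}-D_j$ is nondecreasing. Since $D_0=0$ and $D_n=L$, we get $D_k\le kL/n$, which is Han's inequality.

Hence the differential entropy of $V$ given $E$ is at least $-kL/n$. It is at most $\log(\mathrm e\,\mathbb E[V\mid E])$, the entropy of the exponential law with the same mean. Thus $\mathbb E[V\mid E]\ge z^{k/n}/\mathrm e$. □

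The constant is best possible. For uniform$(0,1)$ summands, $k=1$ and $n-1\le x<n$, direct integration gives
$$\mathbb EZ_1^2=2z^{1+1/n}\,\frac{(n!)^{1/n}}{n+1},$$
and the last factor tends to $1/\mathrm e$.

**Remark 2.2.** In the quantile scale, hazard rate twisting draws the uniforms independently from the density $au^{a-1}$, where $0<a\le1$. Consider the sum event $\{u_1\le t\}$, for which $z=1-(1-t)^n\le nt$. The second moment is
$$\frac{1-(1-t^{2-a})^n}{(a(2-a))^n}\ \ge\ z\,t^{1-a}\mathrm e^{n(1-a)^2}\ \ge\ \frac{z^2}{n}\,\mathrm e^{aL+n(1-a)^2}.$$
If $n\ge L$, the relative second moment is at least $z^{-3/4}/n$ for every choice of $a$. ◊

## 3 The Convex Minorant

For $u\in\Delta$, put $u_0=0$ and $u_N=1$, and let $d_k=u_k-u_{k-1}$ be the spacings. Let $\underline u$ be the greatest convex minorant of $k\mapsto u_k$ on $\{0,\dots,N\}$. Its maximal linear pieces are called *faces*. Denote their lengths by $\ell_1,\dots,\ell_m$ and their heights by $w_1,\dots,w_m$, so that $\sum\ell_j=N$ and $\sum w_j=1$. The *shape* of face $j$ is the vector of its $\ell_j$ spacings divided by $w_j$.

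The normalized slopes $s_k=N(\underline u_k-\underline u_{k-1})$ are positive and nondecreasing, and they sum to $N$. Our basic statistic is
$$\Lambda(u)=-\sum_{k=1}^N\log s_k=\sum_{j=1}^m\ell_j\log\frac{\ell_j}{Nw_j}=\sum_{k=1}^N\psi(s_k),\tag{3.1}$$
where $\psi(s)=s-1-\log s\ge0$. Apart from the treatment of the endpoint, this is the log-likelihood of the decreasing density estimate of Grenander (1956).

The law of the faces is classical (Sparre Andersen, 1954; Groeneboom & Pyke, 1983). We include the short derivation.

**Proposition 3.1.** *The lengths and heights have joint density*
$$n!\,\prod_{j=1}^m\frac{w_j^{\ell_j-1}}{\ell_j!}\quad\text{on}\quad\frac{w_1}{\ell_1}<\cdots<\frac{w_m}{\ell_m},\tag{3.2}$$
*with respect to counting measure and $\mathrm dw_1\cdots\mathrm dw_{m-1}$. Given these, the shapes are independent. A shape of length $\ell$ is uniform on the set $\mathcal E_\ell$ of positive vectors $e$ with sum one and $e_1+\cdots+e_i>i/\ell$ for $1\le i<\ell$. Moreover,*
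$$\mathbb E\,\theta^{m-1}\le\mathrm e^{\theta J},\qquad\theta\ge1.\tag{3.3}$$

*Proof.* Up to null sets, $u$ corresponds bijectively to lengths, heights with increasing slopes, and shapes in the sets $\mathcal E_{\ell_j}$. The Jacobian is $\prod w_j^{\ell_j-1}$.

For almost every $e$ in the unit simplex, exactly one cyclic shift belongs to $\mathcal E_\ell$. It is the shift starting after the minimum of the partial sums of $e_i-1/\ell$. So $\mathcal E_\ell$ has volume $1/\ell!$. This gives (3.2) and the assertion about shapes.

The expression in (3.2) is symmetric in the pairs $(\ell_j,w_j)$. We may therefore drop the ordering and divide by $m!$. Integration over $w$ leaves $1/(m!\prod\ell_j)$, so $\mathbb E\theta^m$ is the coefficient of $t^N$ in $(1-t)^{-\theta}$. Hence
$$\mathbb E\theta^{m-1}=\prod_{j=2}^N\Bigl(1+\frac{\theta-1}{j}\Bigr)\le\mathrm e^{\theta J}.\qquad\square$$

The next estimate is the main step. It shows that the one statistic $\Lambda$ is large at *every* point of *every* sufficiently rare lower set. Put
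$$\rho_a(y)=ay+\frac1a+\frac J{\sqrt a},\qquad 0<a\le1.$$

**Proposition 3.2.** *For all $u\in\Delta$ and $0<a\le1$,*
$$-\log\mathbb P(U\le u)\le\Lambda(u)+\min\bigl\{2n,\ C\rho_a(\Lambda(u))\bigr\}.\tag{3.4}$$
*Consequently, every lower set $A$ of probability $z=\mathrm e^{-L}$ satisfies*
$$\lambda_A:=\inf_{u\in A}\Lambda(u)\ge L-\min\{2n,\ C\rho_a(L)\}.\tag{3.5}$$

The proof of (3.4) is in the Appendix. To deduce (3.5), note that $u\in A$ implies $\mathbb P(U\le u)\le z$. Either $\Lambda(u)\ge L$, or we may replace $\rho_a(\Lambda(u))$ by $\rho_a(L)$ in (3.4).

## 4 A Distribution-Free Conditioning

We keep the lengths and shapes of the faces and raise the slopes to a common power $t>0$. After renormalization, this defines a curve through $u=u(1)$:
$$u_k(t)=\frac{\sum_{i\le k}d_is_i^{\,t-1}}{\sum_{i\le N}d_is_i^{\,t-1}},\qquad
\lambda(t):=\Lambda(u(t))=N\log\Bigl(\frac1N\sum_{k=1}^Ns_k^{\,t}\Bigr)-t\sum_{k=1}^N\log s_k.\tag{4.1}$$

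Each $u_k(t)$ is nonincreasing in $t$. Indeed, after division by $s_k^{\,t-1}$, the terms with $i\le k$ are nonincreasing and those with $i>k$ are nondecreasing. The curve therefore enters a lower set $A$ at some $t_A\in[0,\infty]$ and stays there. For a sum, $t_A$ is the point where the monotone function $\sum_kQ(u_k(t))$ crosses $x$.

Simulate $U$, form its curve, and return
$$Z=\frac{\int_{t_A}^\infty t^{m-2}\mathrm e^{-\lambda(t)}\,\mathrm dt}{\int_0^\infty t^{m-2}\mathrm e^{-\lambda(t)}\,\mathrm dt}\quad\text{if }m\ge2,\qquad Z=\mathbb I(U\in A)\quad\text{if }m=1.\tag{4.2}$$
Generating $U$ and its minorant takes $\mathrm O(n)$ operations. What remains is a monotone root search and integration of a log-concave function of one variable. There is no tuning parameter.

**Theorem 4.1.** *There is a σ-field $\mathcal G$, depending only on $n$, such that $Z=\mathbb P(A\mid\mathcal G)$ for every lower set $A$. If $\mathbb P(A)=z=\mathrm e^{-L}$, then*
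$$\mathbb EZ^2\le z^2\exp\{CL^{2/3}J^{1/3}\}.\tag{4.3}$$
*If $L\ge n$, then also $Z\le z\,(\mathrm e^3L/n)^n$ almost surely.*

*Proof.* For $m\ge2$, put $y_j=\log(w_j/\ell_j)-\log(w_m/\ell_m)$. The vector $y=(y_1,\dots,y_{m-1})$ ranges over the cone $y_1<\cdots<y_{m-1}<0$, and
$$w_j=\frac{\ell_j\mathrm e^{y_j}}{\sum_i\ell_i\mathrm e^{y_i}},\qquad \mathrm dw_1\cdots\mathrm dw_{m-1}=w_1\cdots w_m\,\mathrm dy.$$
Given the lengths and shapes, (3.2) shows that $y$ has density proportional to $\prod w_j^{\ell_j}$, and hence to $\mathrm e^{-\Lambda}$.

Let $\mathcal G$ be generated by the lengths, the shapes and, if $m\ge2$, the direction $y/|y|$. Replacing $y$ by $ty$ produces $u(t)$. Polar coordinates in dimension $m-1$ now give (4.2). If $m=1$, the shape determines $U$.

The function $\lambda$ is convex with $\lambda(0)=0$, so $\lambda(at)\le a\lambda(t)$ for $0<a\le1$. Therefore
$$\int_0^\infty t^{m-2}\mathrm e^{-a\lambda(t)}\,\mathrm dt\le\int_0^\infty t^{m-2}\mathrm e^{-\lambda(at)}\,\mathrm dt=a^{-(m-1)}\int_0^\infty t^{m-2}\mathrm e^{-\lambda(t)}\,\mathrm dt.$$
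Thus $\mathbb E[\mathrm e^{(1-a)\Lambda}\mid\mathcal G]\le a^{-(m-1)}$. This also holds for $m=1$, when $\Lambda=0$. Markov's inequality gives
$$Z\le\mathrm e^{-(1-a)\lambda_A}a^{-(m-1)}.\tag{4.4}$$
By (3.3) and (3.5),
$$\mathbb EZ^2\le z^2\exp\{C\rho_a(L)+J/a^2\}.$$

If $L\ge J$, take $a=(J/L)^{1/3}$ to obtain (4.3). If $L<J$, then (4.3) follows from $\mathbb EZ^2\le z$. For the last assertion, use $m-1\le n$, $\lambda_A\ge L-2n$ and $a=n/L$ in (4.4). □

**Remark 4.2.** Integrating out a radius is the idea of directional simulation (Deák, 1980; Bjerager, 1988), where the radius is taken in dimension $n$. Here the dimension is $m-1$, which has mean at most $J$. Proposition 3.2 shows that this much smaller space still detects every sufficiently rare lower set. ◊

## 5 Change of Measure

The second moment of the bound (4.4) is driven by samples with unusually many faces. This suggests sampling them more often. Define
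$$\mathbb P_a(\mathrm du)=\kappa_a^{-1}\mathrm e^{(1-a)\Lambda(u)}\,\mathbb P(\mathrm du),\qquad 0<a\le1.$$
Weighting by a maximized likelihood is an idea from universal coding (Shtarkov, 1987). In the present case both the normalizing constant and the sampling are explicit. Put
$$\gamma(y)=\Gamma(y)\mathrm e^yy^{-y},\qquad g_\ell=\frac{\gamma(a\ell)}{\gamma(\ell)},\qquad h_0=1,\qquad kh_k=\sum_{\ell=1}^kg_\ell h_{k-\ell}.$$

**Proposition 5.1.** *We have $\kappa_a=h_N/g_N$ and $\log\kappa_a\le C(1/a+J/\sqrt a)$. The following algorithm samples from $\mathbb P_a$.*

1. *Start with $k=N$. Draw a length $\ell\le k$ with probability $g_\ell h_{k-\ell}/(kh_k)$ and replace $k$ by $k-\ell$. Repeat until $k=0$.*
2. *Draw the heights from the Dirichlet$(a\ell_1,\dots,a\ell_m)$ law.*
3. *For each face, draw a uniform point of the simplex and shift it cyclically into $\mathcal E_{\ell_j}$.*
4. *Arrange the faces by increasing $w_j/\ell_j$ and form the partial sums of their spacings.*

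*Proof.* The statistic $\Lambda$ does not involve the shapes, so their conditional law is unchanged. Multiply (3.2) by $\mathrm e^{(1-a)\Lambda}$ and drop the ordering as before. The result is
$$\frac{n!}{m!}\prod_j\Bigl(\frac{\ell_j}N\Bigr)^{(1-a)\ell_j}\frac{w_j^{a\ell_j-1}}{\ell_j!}.$$
This identifies the Dirichlet law. Since $\sum\ell_j=N$, the integral over $w$ is $(g_N\,m!)^{-1}\prod_j(g_{\ell_j}/\ell_j)$.

A multiset of lengths with multiplicities $m_\ell$ thus has mass $\Pi/g_N$, where
$$\Pi=\prod_\ell\frac{(g_\ell/\ell)^{m_\ell}}{m_\ell!}.$$
The recursion for $h_k$ says that $\sum h_kt^k=\exp\{\sum g_\ell t^\ell/\ell\}$, so these masses add up to $h_N/g_N$. Removing one length $\ell$ multiplies $\Pi$ by $\ell m_\ell/g_\ell$. By induction on $N$, Step 1 therefore produces the multiset with probability $\sum_\ell\ell m_\ell\Pi/(Nh_N)=\Pi/h_N$, as required.

The function $\gamma$ is decreasing, since $\Gamma'(y)/\Gamma(y)<\log y$. By its behaviour at zero and Stirling's formula, it lies between constant multiples of $y^{-1}+y^{-1/2}$. Hence
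$$1\le g_\ell\le C(a^{-1}\ell^{-1/2}+a^{-1/2}).$$
The bound on $\kappa_a$ now follows from $\kappa_a\le h_N\le\exp\{\sum_{\ell\le N}g_\ell/\ell\}$. □

After a set-up of $\mathrm O(n^2)$ operations, a replication takes $\mathrm O(n+m\log m)$. With $U$ drawn from $\mathbb P_a$, an unbiased estimator of $\mathbb P(A)$ is
$$W=\kappa_a\mathrm e^{-(1-a)\Lambda(U)}\,\mathbb I(U\in A).\tag{5.1}$$

**Theorem 5.2.** *Given $n$ and $z=\mathrm e^{-L}<1$, let*
$$a=\min\bigl\{1,\ \max\{L^{-1/2},(J/L)^{2/3}\}\bigr\}.$$
*Then every lower set $A$ with $\mathbb P(A)\ge z$ satisfies*
$$0\le W\le\mathbb P(A)\,\mathrm e^{C\rho(n,z)}.$$
*In particular, the relative second moment of $W$ is at most $\mathrm e^{C\rho(n,z)}$.*

*Proof.* If $L<\max(1,J)$, then $a=1$, $W\le1$ and $\rho(n,z)=L$, so the bound holds.

Otherwise, let $L'=-\log\mathbb P(A)\le L$. Propositions 3.2 and 5.1 give
$$W\le\kappa_a\mathrm e^{-(1-a)\lambda_A}\le\mathrm e^{-L'+C\rho_a(L')}.$$
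For the stated $a$,
$$\rho_a(L')\le\rho_a(L)\le2(L^{1/2}+L^{1/3}J^{2/3})\le4\rho(n,z).\qquad\square$$

Conditioning $W$ on $\mathcal G$ preserves this bound and can only reduce the variance further.

## 6 Optimality

A *chain* is a totally ordered subset of $\Delta$. By a *distribution-free rule* we mean a random nonnegative measure $\nu$ on $\Delta$ that is almost surely carried by a chain and satisfies $\mathbb E\nu(B)=\mathbb P(B)$ for all Borel sets $B$. It estimates $\mathbb P(A)$ by $\nu(A)$. The rule may depend on $n$ and $z$, but not on $A$.

Importance sampling in the quantile scale, with any dependence between the coordinates, is the case where $\nu$ is a weighted point mass. Estimator (4.2) is another example. So are $\overline F(x-S_{n-1})$ and, for continuous $F$, the Asmussen–Kroese estimator: their chains arise by varying one uniform.

**Theorem 6.1.** *There are absolute constants $c,L_0>0$ such that the following hold whenever $z=\mathrm e^{-L}$ and $L_0\le L\le n^2$.*

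(a) *For every distribution-free rule, some sum event $A$ with $\mathbb P(A)\ge z$ satisfies*
$$\mathbb E\nu(A)^2\ge\mathbb P(A)^2\,\mathrm e^{c\rho(n,z)}.$$

(b) *Suppose that a randomized algorithm learns about $A$ only through adaptively chosen tests "is $u\in A$?". Suppose also that, for every lower set with $\mathbb P(A)\ge z$, it returns $\mathbb P(A)$ within 20% with probability at least $2/3$. Then for some such set its expected number of tests is at least $\mathrm e^{c\rho(n,z)}$.*

Theorem 5.2 matches both bounds up to the constant in the exponent. For (b), average $\lceil75\,\mathrm e^{C\rho(n,z)}\rceil$ copies of $W$ and apply Chebyshev's inequality. In this range, adaptation therefore cannot improve the order of the worst-case exponent for symmetric monotone black-box models.

Both parts rest on a large family of almost disjoint sum events, which is constructed in the Appendix.

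**Proposition 6.2.** *For $L_0\le L\le n^2$, there are a number $\zeta\ge z$ and sum events $A_1,\dots,A_K$, with $K\ge\mathrm e^{c\rho(n,z)}$, such that*
$$\zeta\le\mathbb P(A_i)\le1.1\,\zeta\quad(1\le i\le K),\qquad\mathbb P(A_0)\le0.1\,\zeta,$$
*where $A_0=\bigcup_{i\ne j}(A_i\cap A_j)$.*

*Proof of Theorem 6.1.* The sets $B_i=A_i\setminus A_0$ are disjoint and have probability at least $0.9\zeta$. A chain meets at most one of them. Indeed, if $u\in B_i$, $v\in B_j$ and $v\le u$ with $i\ne j$, then $v\in A_i\cap A_j\subseteq A_0$, which is impossible.

It follows that $\mathbb P(\nu(B_i)>0)\le1/K$ for some $i$. By Cauchy–Schwarz,
$$\mathbb E\nu(A_i)^2\ge\mathbb E\nu(B_i)^2\ge K\,\mathbb P(B_i)^2\ge\tfrac23K\,\mathbb P(A_i)^2.$$

For (b), consider the lower sets $A=A_0\cup A_1$ and $A\cup A_i$, where $i\ge2$. The first has probability in $[\zeta,1.2\zeta]$ and the others have probability at least $1.9\zeta$. No answer is within 20% of both $\mathbb P(A)$ and $\mathbb P(A\cup A_i)$.

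Run the algorithm on these two sets with the same random numbers. The runs agree unless a point of $B_i$ is tested. On input $A$, this must therefore happen with probability at least $1/3$, for each $i\ge2$. The expected number of tests is then at least $(K-1)/3$.

Both assertions follow after adjusting $c$ and $L_0$. □

**Corollary 6.3.** *Let $z\to0$, with $n$ varying arbitrarily. Distribution-free rules with relative second moment $z^{-\mathrm o(1)}$, uniformly over sum events of probability at least $z$, exist if and only if $\log n=\mathrm o(\log(1/z))$. In that case the CdMC estimator (4.2) is such a rule.*

*Proof.* Sufficiency follows from (4.3), whose exponent increases with $L$. Conversely, suppose that $J\ge\delta L$ along a subsequence, with $0<\delta\le1$. Then eventually $L_0\le L\le n^2$, and $\rho(n,z)\ge\delta^{2/3}L$. Apply Theorem 6.1(a). □

## 7 Value-at-Risk and Dependence

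Since Theorem 5.2 bounds $W$ itself, it gives a finite-sample guarantee for Value-at-Risk in which no density appears.

**Proposition 7.1.** *Suppose that $S_n$ has a continuous distribution, and let $0<z<1/2$. Use Theorem 5.2 at level $z/2$, and let $M=\mathrm e^{C\rho(n,z/2)}$ be its bound. Let $\widehat T(x)$ be the average of $R$ replications of (5.1) for $\{S_n>x\}$, using the same samples for all $x$. Put $\widehat q=\inf\{x:\widehat T(x)\le z\}$. Then, for $0<\varepsilon\le1/2$, the true tail probability at $\widehat q$ lies in $[(1-\varepsilon)z,(1+\varepsilon)z]$ with probability at least*
$$1-2\exp\{-\varepsilon^2R/(5M)\}.$$

*Proof.* Choose $x_-<x_+$ with tail probabilities $(1+\varepsilon)z$ and $(1-\varepsilon)z$. Since $\widehat T$ is nonincreasing, it suffices that $\widehat T(x_-)>z\ge\widehat T(x_+)$. Each replication lies between zero and $M$ times its mean. The multiplicative Chernoff inequalities bound the two failure probabilities by $\exp\{-2\varepsilon^2R/(9M)\}$ and $\exp\{-\varepsilon^2R/(3M)\}$. □

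The method also extends to several groups of variables.

**Proposition 7.2.** *Consider $d$ independent ordered uniform samples, each of size at most $n$. Let $A$ be a lower set in their product space, with probability $z=\mathrm e^{-L}$. Sample each group from its law $\mathbb P_a$, and let $W$ be the indicator of $A$ times the product of the likelihood ratios. Then $W$ is unbiased and*
$$W\le z\exp\bigl\{C\bigl(aL+d/a+dJ/\sqrt a\bigr)\bigr\}.$$

*Proof.* If $(u^{(1)},\dots,u^{(d)})\in A$, then $z\ge\prod_i\mathbb P(U^{(i)}\le u^{(i)})$. Adding the inequalities (3.4) and arguing as for (3.5) gives
$$\sum_i\Lambda(u^{(i)})\ge L-C(aL+d/a+dJ/\sqrt a).$$
Now use the bound on $\kappa_a$ for each group. □

**Example 7.3.** For an exchangeable Gaussian copula with correlation $r\in[0,1)$, we can write
$$X_i=F^{-1}\bigl(\Phi(\sqrt r\,Y_0+\sqrt{1-r}\,Y_i)\bigr),$$
with independent standard normals $Y_0,\dots,Y_n$. For an Archimedean copula whose generator $\chi$ is the Laplace transform of a frailty $\Theta>0$, we can write $X_i=F^{-1}(\chi(V_i/\Theta))$, with independent standard exponentials $V_i$ (Marshall & Olkin, 1988).

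In both cases, and for the survival copulas, $S_n$ is monotone in the common factor and symmetric and monotone in the other variables. Proposition 7.2 applies with groups of sizes $1$ and $n$. Thus the bound of Theorem 5.2 holds for all these models, with one sampling law for all marginals and copula parameters. ◊

## 8 Concluding remarks

Table 1 compares the methods when the number of summands is $n=\lceil L\rceil$.

**Table 1:** Logarithm of the worst relative second moment over sum events of probability at least $\mathrm e^{-L}$, for $n=\lceil L\rceil\to\infty$

| Method | Exponent |
|---|---|
| CrMC | $L$ |
| $\overline F(x-S_{n-1})$ | $L-\mathrm O(1)$ |
| Twisting as in Remark 2.2 | at least $3L/4-\log n$ |
| Conditioning (4.2) | $\mathrm O(L^{2/3}\log^{1/3}L)$ |
| Change of measure (5.1) | of order $L^{1/2}$ |
| Any distribution-free rule | at least $cL^{1/2}$ |

Three limitations should be noted.

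1. The results concern growth rates. The constants have not been optimized, and no claim is made about numerical performance at moderate $z$. For a specified $F$, a tailored method may be far better.
2. Pure conditioning attains the exact range of logarithmic efficiency in Corollary 6.3. The optimal order (1.1) has been obtained only with the change of measure.
3. Symmetry cannot be dropped. Take $b$ pairs of independent uniforms, select one variable from each pair, and require all the selected variables to be at most $1/2$. Each such event has probability $z=2^{-b}$. Two selections that differ in $d$ pairs give an intersection of probability $z2^{-d}$. Taking well separated selections as in the Appendix, the proof of Theorem 6.1 gives lower bounds $z^{-c}$ for general monotone events in the cube.

## A Technical proofs

### Proof of Proposition 3.2

We bound $\mathbb P(U\le u)$ below by a weighted random walk probability. We then confine the walk to a tube by a block argument of the kind used in small deviation theory (Mogulskii, 1974).

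*Step 1: reduction to a random walk.* Since $\underline u\le u$, it suffices to bound $\mathbb P(U\le\underline u)$. Let $\xi_k$ be the number of uniforms in $(\underline u_{k-1},\underline u_k]$, an interval of length $s_k/N$. Put $M_k=\xi_1+\cdots+\xi_k-k$. The event $U\le\underline u$ says that $M_1,\dots,M_n\ge0$, which forces $M_n=0$.

A configuration $(\xi_1,\dots,\xi_n)$ with sum $n$ has probability
$$\frac{n!\,\mathrm e^n}{N^n}\prod_{k=1}^ns_k^{\xi_k}\,\frac{\mathrm e^{-1}}{\xi_k!}.$$
The first factor is at least one, because $N^n/n!=\prod_{k\le n}(1+1/k)^k\le\mathrm e^n$. Summation by parts gives
$$\sum_{k=1}^n\xi_k\log s_k=-\Lambda-\log s_N-D,\qquad D=\sum_{k=1}^{n-1}M_k\log\frac{s_{k+1}}{s_k}.$$
Since $s_N\le N$, we obtain
$$\mathbb P(U\le u)\ge\frac{\mathrm e^{-\Lambda}}N\,\mathbb E\bigl[\mathrm e^{-D};\ M_1,\dots,M_{n-1}\ge0,\ M_n=0\bigr],\tag{A.1}$$
where on the right the $\xi_k$ are i.i.d. Poisson$(1)$.

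The path $M\equiv0$ alone gives
$$-\log\mathbb P(U\le u)\le\Lambda+n+\log N\le\Lambda+2n.$$
This is the first bound in (3.4).

*Step 2: one block.* Let $T_{-1}=\emptyset$, $T_0=\{0\}$, and $T_j=[2^{j-1},2^j)\cap\mathbb Z$ for $j\ge1$. A block of level $j$ consists of $4^j$ steps. Call it *good* if the walk stays in $[0,2^{j+2}]$ during the block and ends in $T_j$.

There is an absolute $p>0$ such that a block of level $j$ is good with probability at least $p$, from every starting point in $T_{j-1}\cup T_j\cup T_{j+1}$. To see this, note first that each of these probabilities is positive, since steps $-1,0,1$ suffice. If their infimum were zero, it would be approached along a sequence with $j\to\infty$ whose starting points, divided by $2^j$, converge to some $y\in[1/4,2]$. Brownian motion started at $y$ has positive probability of staying in $(0,4)$ up to time one and ending in $(1/2,1)$. This is an open set of paths, so Donsker's theorem gives a contradiction.

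*Step 3: the tube.* Put
$$r=\lceil a^{-1/2}\rceil,\qquad r_j=r+\lceil r^22^{-j}\rceil,\qquad n_j=r_j4^j.$$
If $n<2n_0$, then $n\le4r^2$, and Step 1 already proves (3.4). Otherwise let $t$ be the largest integer with $2(n_0+\cdots+n_t)\le n$. The remainder is less than $2n_{t+1}$. It can therefore be written as $\sum_{j\le t}b_j4^j$, with integers $0\le b_j\le3$ for $j<t$ and $0\le b_t\le8r_t$.

Divide the $n$ steps into blocks as follows. First take $r_j$ blocks of level $j$, for $j=0,\dots,t$. Then take $r_j+b_j$ blocks of level $j$, for $j=t,\dots,0$. Since $4^t\le n$, the number of blocks is at most
$$10\sum_{j\le t}r_j\le C(r^2+rJ).$$
By the Markov property, all blocks are good with probability at least $\exp\{-C(r^2+rJ)\}$. On this event the walk is nonnegative and vanishes at every index of level zero, including $n$.

*Step 4: the weight in the tube.* For $1\le j\le t$, the indices of level at least $j$ form an interval $(\alpha_j,\beta_j]$. The slopes are nondecreasing. So, when all blocks are good,
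$$D\le\sum_{j=1}^t2^{j+2}\bigl(\log s_{\beta_j+1}-\log s_{\alpha_j+1}\bigr).\tag{A.2}$$

Let $\Lambda_j$ be the sum of $\psi(s_k)$ over the indices of level $j$, so that $\sum_j\Lambda_j\le\Lambda$. On each side of $(\alpha_j,\beta_j]$ there are at least $n_{j-1}$ indices of level $j-1$. Hence there are $k\le\alpha_j$ and $k'>\beta_j$ with
$$\psi(s_k),\ \psi(s_{k'})\le\Lambda_{j-1}/n_{j-1}.$$
The bracket in (A.2) is at most $|\log s_k|+|\log s_{k'}|$.

We also have
$$|\log s|\le\psi(s)+\sqrt{2\psi(s)}.$$
For $s\ge1$ this follows from $\psi(s)\ge(\log s)^2/2$, and for $s\le1$ from $\psi(s)\ge(1-s)^2/2$. Using $n_j\ge r^22^j$ and $n_j\ge r4^j$, we get
$$D\le\sum_{j=0}^{t-1}2^{j+4}\Bigl(\frac{\Lambda_j}{n_j}+\sqrt{\frac{2\Lambda_j}{n_j}}\Bigr)
\le16\sum_{j=0}^{t-1}\Bigl(\frac{\Lambda_j}{r^2}+\sqrt{\frac{2\Lambda_j}r}\Bigr)
\le\frac{32\Lambda}{r^2}+16rt.$$
Inserting this and Step 3 into (A.1) gives
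$$-\log\mathbb P(U\le u)\le\Lambda+C(\Lambda/r^2+r^2+rJ).$$
Since $a^{-1/2}\le r\le2a^{-1/2}$, this proves (3.4). □

### Proof of Proposition 6.2

Write $\rho=\rho(n,z)$. We take $L_0$ large throughout, so that $\rho\ge\sqrt L$.

We first construct positive nonincreasing step densities $f_\omega$ on $(0,1)$, indexed by $\omega\in\{0,1\}^b$ with $b\ge c\rho$. Put $H_\omega(u)=\sum_k\log f_\omega(u_k)$, and let $\widetilde{\mathbb P}_\omega$ be the law with density $\mathrm e^{H_\omega}$ with respect to $\mathbb P$. With $d(\cdot,\cdot)$ denoting Hamming distance, the densities will satisfy
$$n\int\bigl(\sqrt{f_\omega}-\sqrt{f_{\omega'}}\bigr)^2\ge\frac{d(\omega,\omega')}{96},\qquad\widetilde{\mathbb P}_\omega(H_\omega>L/2)\le\frac14.\tag{A.3}$$

The construction perturbs a staircase, as in lower bounds for monotone density estimation (Birgé, 1987). A base density $f$ is constant on each of $b$ cells. If the bit belonging to a cell $I$ is one, we add $\eta$ on the left half of $I$ and subtract $\eta$ on the right half. For $\eta<f$,
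$$\bigl(\sqrt{f\pm\eta}-\sqrt f\bigr)^2\ge\frac{\eta^2}{6f}.$$
The first part of (A.3) therefore holds if $n|I|\eta^2/f\ge1/16$ on every cell.

*Case 1: $\rho\le2\sqrt L$.* Take $b=\lfloor\sqrt L/4\rfloor\le n/4$. For $1\le i\le b$, on the cell $[4^{-i}/n,4^{1-i}/n)$, put $f=4^i/3$ and $\eta=f/4$. On $(0,4^{-b}/n)$ put $f=4^b$. Each of these $b+1$ intervals has mass $1/n$. On $[1/n,1)$ let $f$ be the constant that makes the total mass one. This constant lies in $(0,1]$.

Every $f_\omega$ is nonincreasing, and $n|I|\eta^2/f=1/16$. Also, $H_\omega$ is at most $b\log4$ times the number of sample points below $1/n$. Under $\widetilde{\mathbb P}_\omega$, this upper bound has mean $b(b+1)\log4\le L/8$. Markov's inequality completes (A.3).

*Case 2: $\rho>2\sqrt L$.* Then $L<J^4$. Put
$$J_*=\min(L,J),\qquad q=\lfloor J_*/400\rfloor,\qquad r=\lfloor(L/J_*)^{1/3}\rfloor,\qquad b=qr.$$
Since $J_*\ge L^{1/4}$ is large and $\rho\le2L^{1/3}J_*^{2/3}$, we have $b\ge c\rho$. Also, $qr^3\le L/400$.

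For $1\le j\le q$, divide $[4^{-j},4^{1-j})$ into $r$ equal cells, and use the perturbation size $\eta_j=2^j\sqrt{r/n}$ on them. Define $\theta=2(r+i)\eta_j$ on the $i$th of these cells from the right, and $\theta=5r\eta_q$ on $(0,4^{-q})$. Each jump of $\theta$ is at least the sum of the adjacent perturbation sizes. Hence all the perturbed functions $\theta_\omega$ are nonincreasing. For $L_0$ large,
$$0\le\theta_\omega\le5r\eta_q\le5J^2N^{1/400}/\sqrt n\le1/2.$$

Put $f_\omega=1+\theta_\omega-\int\theta$, which takes values in $[1/2,3/2]$. On every cell $n|I|\eta_j^2=3$, so the first part of (A.3) holds. Furthermore,
$$n\int\theta_\omega^2\le75qr^3+25r^3\le L/4.$$
It follows that
$$\widetilde{\mathbb E}_\omega\mathrm e^{H_\omega}=\Bigl(\int f_\omega^2\Bigr)^n\le\mathrm e^{L/4}.$$
Markov's inequality gives the second part of (A.3).

*From densities to events.* We have $\widetilde{\mathbb P}_\omega(H_\omega<-2)\le\mathrm e^{-2}<1/4$. Together with (A.3), this gives an integer $t_\omega\in[-2,L/2]$ such that
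$$\widetilde{\mathbb P}_\omega(t_\omega\le H_\omega<t_\omega+1)\ge\frac1{2L}.$$
Let $A_\omega=\{H_\omega\ge t_\omega\}$. This is a sum event with $Q=\log f_\omega$. The inequality can be made strict by lowering the threshold slightly, since $H_\omega$ takes finitely many values. Changing measure gives
$$\mathbb P(A_\omega)\ge\frac{\mathrm e^{-t_\omega}}{6L}\ge\mathrm e^{-L}.$$
Markov's inequality for $\mathrm e^{(H_\omega+H_{\omega'})/2}$, together with (A.3), now yields
$$\mathbb P(A_\omega\cap A_{\omega'})\le\mathrm e^{-(t_\omega+t_{\omega'})/2}\Bigl(\int\sqrt{f_\omega f_{\omega'}}\Bigr)^n
\le6L\sqrt{\mathbb P(A_\omega)\mathbb P(A_{\omega'})}\;\mathrm e^{-d(\omega,\omega')/192}.$$

The Varshamov–Gilbert bound states that, for $b\ge8$, there are at least $2^{b/8}$ words in $\{0,1\}^b$ at mutual distance at least $b/8$ (Tsybakov, 2009, Lemma 2.9). Cover $[\mathrm e^{-L},1]$ by at most $12L$ intervals $[\zeta,1.1\zeta]$ with $\zeta\ge\mathrm e^{-L}$. One of these intervals contains $\mathbb P(A_\omega)$ for at least $2^{b/8}/(12L)$ of the words.

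Since $b\ge c\sqrt L$, for $L_0$ large we can retain $K=\lceil\mathrm e^{b/4000}\rceil$ of them. For the corresponding events,
$$\mathbb P(A_0)\le6.6\,LK^2\mathrm e^{-b/1536}\,\zeta\le0.1\,\zeta.$$
Finally, $b\ge c\rho$ gives the required lower bound on $K$. □
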